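\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\closedef}{\hfill$\blacktriangleleft$}

\begin{document}

\title{The Symmetric alpha-Stable Privacy Mechanism as a Post-Processed Laplace Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistics computed from personal data are often protected with additive noise. When several parties contribute that noise, it helps to draw it from a family that is closed under convolution. Zawacki and Abed showed that one such family, the Symmetric alpha-Stable (SaS) densities with $1\leq\alpha<2$, gives pure differential privacy. Their proof relies on the positivity of these densities and on an asymptotic expansion of their tails. In this work, we give a short proof that uses neither. The inequality $e^v\geq ev$ implies that SaS noise is Laplace noise plus an independent remainder, so the SaS Mechanism inherits the guarantee of the Laplace mechanism. The argument covers every $0<\alpha<2$ and yields an explicit privacy budget.

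\medskip
Tags: Differential Privacy, Stable Distributions, Laplace Mechanism, Post-Processing
\end{abstract}

\section{INTRODUCTION}
\label{sec:introduction}
People who contribute records to a dataset need assurance that the published results will not expose them. Differential Privacy (DP) supplies this assurance by limiting the effect of any one record on the distribution of the output \cite{dwork06,roth14}.

For example, several hospitals might wish to publish a total patient count, with each hospital adding its own share of the noise. If the shares are Symmetric alpha-Stable (SaS) with a common $\alpha$, the total noise is again SaS, however many hospitals take part. One privacy theorem for this family then applies to each share and to their sum.

Zawacki and Abed \cite[Thm. IV.4]{zawacki23} proved such a theorem: for bounded queries and $\alpha\in[1,2)$, the SaS Mechanism is purely differentially private. They control the privacy loss on compact sets by positivity and boundedness of the density, and at infinity by Bergstr\"om's expansion \cite{bergstrom52} and a scaling lemma. Their extended paper uses the same argument \cite[Thm. 16]{zawacki25}. One can instead quote two-sided estimates of the stable density, as Wang does for Harnack inequalities \cite{wang11}, but the difficulty then lies in those estimates. Heavy-tailed noise was applied earlier to privacy in dynamical systems by Ito et al. \cite{ito21}.

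Our method is closest to two other lines of work. Harrison and Manurangsi \cite[Thm. 13]{harrison25} bound the privacy loss of a discrete mechanism by splitting off a discrete Laplace summand and treating the rest as post-processing. Kwa\'snicki \cite{kwasnicki17}, building on Simon \cite{simon13}, factors stable laws so that one factor is a limit of convolutions of exponential laws. The existence of a Laplace summand in SaS noise is implicit in that factorization, whose proof uses Nevanlinna--Pick functions. We need only one summand, and we obtain it directly by the classical device of subtracting one L\'evy measure from another; see \cite{sato99} and \cite[Sec. 4]{grzywny19}.

This work makes two contributions. The first is a proof of the theorem of Zawacki and Abed from two elementary integrals, one inequality, and textbook facts about characteristic functions. No prior estimate of a stable density is needed. The second is a by-product: the explicit budget $\varepsilon=C_\alpha\Delta_1f/\gamma$, for sensitivity $\Delta_1 f$ and noise scale $\gamma$, valid in every dimension and for all $\alpha\in(0,2)$. Scaling of this form is studied in \cite[Sec. 5]{zawacki25}.

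Section \ref{sec:background} fixes terminology and lists the facts we quote. Section \ref{sec:sas} recalls the mechanism. Section \ref{sec:priv} contains the proof. Section \ref{sec:budget} evaluates the constant $C_\alpha$, and Section \ref{sec:conclusion} concludes.

\section{BACKGROUND}
\label{sec:background}
We work in the setting of \cite{zawacki23}.

\subsection{Differential Privacy}
\begin{definition}
(Neighboring Datasets) We write $\mathcal{D}_1\simeq\mathcal{D}_2$ when one dataset is obtained from the other by deleting a single record. \closedef
\end{definition}

\begin{definition}
(Query and Sensitivity) A query $f$ maps datasets to $\mathbb{R}^m$. It is bounded if its values lie in a fixed box $\prod_{i=1}^m[a_i,b_i]$. Its $\ell_1$-sensitivity is
\begin{equation}
\Delta_1f:=\sup_{\mathcal{D}_1\simeq\mathcal{D}_2}\|f(\mathcal{D}_1)-f(\mathcal{D}_2)\|_1 .
\end{equation}
A bounded query has $\Delta_1f\leq\sum_i(b_i-a_i)<\infty$. \closedef
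\end{definition}

\begin{definition}
(Pure Differential Privacy) A randomized mechanism $\mathcal{M}_f$ is $\varepsilon$-DP if
\begin{equation}
\label{eqn:pureDP}
\Pr[\mathcal{M}_f(\mathcal{D}_1)\in\mathcal{X}]\leq e^{\varepsilon}\Pr[\mathcal{M}_f(\mathcal{D}_2)\in\mathcal{X}]
\end{equation}
for all $\mathcal{D}_1\simeq\mathcal{D}_2$ and all Borel sets $\mathcal{X}\subseteq\mathbb{R}^m$. It is purely differentially private if this holds for some finite $\varepsilon$. \closedef
\end{definition}

\subsection{Characteristic Functions}
The characteristic function $t\mapsto\mathbb{E}e^{itX}$ determines the law of $X$, and characteristic functions multiply when independent variables are added. L\'evy's continuity theorem states that a pointwise limit of characteristic functions is itself a characteristic function, provided the limit is continuous at $0$. The Laplace density of scale $b>0$,
\begin{equation}
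\ell_b(x):=\frac{1}{2b}e^{-|x|/b},
\end{equation}
has characteristic function $1/(1+b^2t^2)$. All of these facts are in \cite[Sec. 26]{billingsley95}.

\section{The Symmetric alpha-Stable Mechanism}
\label{sec:sas}
The noise is specified through its characteristic function.

\begin{definition}
(SaS Density) For $\alpha\in(0,2]$ and $\gamma>0$, the SaS law is the law with characteristic function $e^{-|\gamma t|^\alpha}$. This function is integrable, so the law has the continuous density
\begin{equation}
\label{eqn:sas}
p_{SaS}(x)=\frac{1}{2\pi}\int_{-\infty}^{\infty}e^{-|\gamma t|^\alpha-itx}\,dt .
\end{equation}
We suppress $\alpha$ and $\gamma$ in the notation. \closedef
\end{definition}

\begin{definition}
(SaS Mechanism \cite{zawacki23}) On the dataset $\mathcal{D}$, the SaS Mechanism releases
\begin{equation}
\mathcal{M}_f(\mathcal{D})=f(\mathcal{D})+(Y_1,\dots,Y_m)^T,
\end{equation}
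where the $Y_i$ are independent with density (\ref{eqn:sas}). \closedef
\end{definition}

\section{Pure-Differential Privacy of SaS Mechanism}
\label{sec:priv}
We prove one lemma and deduce the theorem from it. For $\alpha\in(0,2)$, set
\begin{equation}
\label{eqn:const}
C_\alpha:=\frac{\alpha}{e}\left(2\int_0^\infty\frac{1-\cos v}{v^{1+\alpha}}\,dv\right)^{1/\alpha}.
\end{equation}
This constant is positive, and it is finite because $1-\cos v\leq\min(v^2,2)$. Its value plays no role in the proof.

\begin{lemma}
\label{lem:split}
(SaS Noise Contains Laplace Noise) Let $\alpha\in(0,2)$, $\gamma>0$, and $b=\gamma/C_\alpha$. There are independent random variables $L$ and $Z$ such that $L$ has density $\ell_b$ and $L+Z$ has density $p_{SaS}$.
\end{lemma}
\begin{proof}
It suffices to show that the quotient of the two characteristic functions,
\begin{equation}
g(t):=(1+b^2t^2)\,e^{-|\gamma t|^\alpha},
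\end{equation}
is the characteristic function of some variable $Z$. We have
\begin{align}
|\gamma t|^\alpha&=2\int_0^\infty\frac{1-\cos btu}{u}\Big(\frac{\alpha}{eu}\Big)^{\alpha}du,\label{eqn:int1}\\
\ln(1+b^2t^2)&=2\int_0^\infty\frac{1-\cos btu}{u}\,e^{-u}\,du.\label{eqn:int2}
\end{align}
Both identities are trivial at $t=0$. For $t\neq0$, (\ref{eqn:int1}) follows from (\ref{eqn:const}) by substituting $v=b|t|u$. For (\ref{eqn:int2}), differentiate in $s=bt$, which is justified by domination by $e^{-u}$, and use $\int_0^\infty e^{-u}\sin(su)\,du=s/(1+s^2)$.

The inequality $e^v\geq ev$ is strict unless $v=1$. Taking $v=u/\alpha$ and raising to the power $\alpha$ shows that
\begin{equation}
\label{eqn:key}
w(u):=\frac{2}{u}\left[\Big(\frac{\alpha}{eu}\Big)^{\alpha}-e^{-u}\right]\geq0,\qquad u>0,
\end{equation}
with equality only at $u=\alpha$. Subtracting (\ref{eqn:int1}) from (\ref{eqn:int2}) gives
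\begin{equation}
\label{eqn:g}
g(t)=\exp\left(\int_0^\infty(\cos btu-1)\,w(u)\,du\right).
\end{equation}

The standard compound Poisson construction now applies. Let $\lambda_n=\int_{1/n}^\infty w(u)\,du\in(0,\infty)$, and let $U_n$ have density $w/\lambda_n$ on $(1/n,\infty)$. Add a Poisson$(\lambda_n)$ number of copies of $\pm bU_n$, with fair signs and all choices independent. The sum has characteristic function
\begin{multline}
\sum_{k=0}^\infty e^{-\lambda_n}\frac{\lambda_n^k}{k!}\big(\mathbb{E}\cos btU_n\big)^k\\
=\exp\left(\int_{1/n}^\infty(\cos btu-1)\,w(u)\,du\right).
\end{multline}
By (\ref{eqn:g}), this tends to $g(t)$ as $n\to\infty$. Since $g$ is continuous, it is a characteristic function by L\'evy's continuity theorem.
\end{proof}

The SaS Mechanism can therefore be realized by running the Laplace mechanism and then adding noise that does not depend on the data. What remains is the usual argument for the Laplace mechanism and post-processing \cite{dwork06,roth14}, which we write out.

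\begin{theorem}
\label{thm:main}
(The SaS Mechanism is $\varepsilon$-DP) Let $\alpha\in(0,2)$ and $\gamma>0$. Let $f$ be a bounded query or, more generally, any query with $\Delta_1f<\infty$. Then the output densities of the SaS Mechanism are positive on all of $\mathbb{R}^m$, and the mechanism satisfies (\ref{eqn:pureDP}) with
\begin{equation}
\label{eqn:budget}
\varepsilon=C_\alpha\frac{\Delta_1f}{\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:split},
\begin{equation}
p_{SaS}(x)=\mathbb{E}\,\ell_b(x-Z)>0.
\end{equation}
The equality holds at every $x$ because both sides are continuous densities of the same law. The triangle inequality gives $\ell_b(x-Z)\leq e^{|x-y|/b}\ell_b(y-Z)$. Taking expectations,
\begin{equation}
\label{eqn:lip}
p_{SaS}(x)\leq e^{|x-y|/b}\,p_{SaS}(y),\qquad x,y\in\mathbb{R}.
\end{equation}
Let $\mathcal{D}_1\simeq\mathcal{D}_2$. Applying (\ref{eqn:lip}) in each coordinate yields
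\begin{multline}
\prod_{i=1}^m p_{SaS}\big(x_i-f(\mathcal{D}_1)_i\big)\\
\leq e^{\Delta_1f/b}\prod_{i=1}^m p_{SaS}\big(x_i-f(\mathcal{D}_2)_i\big).
\end{multline}
The two products are the densities of $\mathcal{M}_f(\mathcal{D}_1)$ and $\mathcal{M}_f(\mathcal{D}_2)$, and $\Delta_1f/b=\varepsilon$. Integrating over $\mathcal{X}$ proves (\ref{eqn:pureDP}).
\end{proof}

\begin{remark}
Theorem IV.4 of \cite{zawacki23} asserts that some finite $\varepsilon$ exists when $f$ is bounded and $\alpha\in[1,2)$, so it is contained in Theorem \ref{thm:main}. The hypothesis $\alpha<2$ is used only for the convergence of (\ref{eqn:const}) at the origin. That integral diverges in the Gaussian case $\alpha=2$, where pure differential privacy is known to fail.
\end{remark}

\section{Privacy Budget of SaS Mechanism}
\label{sec:budget}
The proof is now complete, but calibrating the noise from (\ref{eqn:budget}) requires the value of $C_\alpha$. Insert the identity $\Gamma(1+\alpha)v^{-1-\alpha}=\int_0^\infty s^\alpha e^{-sv}ds$ into (\ref{eqn:const}) and integrate first in $v$, as Tonelli's theorem permits:
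\begin{equation}
\int_0^\infty\frac{1-\cos v}{v^{1+\alpha}}\,dv=\frac{1}{\Gamma(1+\alpha)}\int_0^\infty\frac{s^{\alpha-1}}{1+s^2}\,ds .
\end{equation}
The last integral is Euler's, with value $\pi/(2\sin(\pi\alpha/2))$. Hence
\begin{equation}
C_\alpha=\frac{\alpha}{e}\left(\frac{\pi}{\Gamma(1+\alpha)\sin(\pi\alpha/2)}\right)^{1/\alpha}.
\end{equation}
For instance, $C_1=\pi/e\approx1.16$, $C_{1.5}\approx1.23$, and $C_{1.9}\approx2.47$.

The budget (\ref{eqn:budget}) is sufficient, but it need not be the smallest possible. For $\alpha=1$ the density is Cauchy, and
\begin{equation}
\max_x\big|(\ln p_{SaS})'(x)\big|=\max_x\frac{2|x|}{\gamma^2+x^2}=\frac{1}{\gamma}.
\end{equation}
The best constant in a bound of the form (\ref{eqn:budget}) is therefore $1$ in this case, and $C_1$ exceeds it by less than $16\%$.

\section{CONCLUSION}
\label{sec:conclusion}
The SaS Mechanism with $\alpha<2$ is purely differentially private because its noise has a Laplace summand. That summand comes from the single comparison (\ref{eqn:key}) between a power and an exponential. The comparison replaces the support lemma, tail expansion, scaling lemma, and two-region analysis of the original proof, and it also gives a budget that can be computed in closed form.

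\end{document}
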